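# A Sharp Threshold for Active Learning with a Weak Labeler

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2022) study streaming active learning with a free weak labeler whose conditional error varies by at most a known factor $\kappa$. Their bound on the number of strong labels is proportional to the disagreement coefficient. We show that the possible improvement depends on a sharp threshold in the weak labeler's error $\eta$, located at $\eta=\frac1{2(1+\kappa)}$. Below it, the disagreement coefficient can be removed entirely: every finite class $\mathcal H$ with best error $\nu$ is learnable to excess error $\varepsilon$ from $\tilde O((1+\nu^2/\varepsilon^2)\log|\mathcal H|)$ strong labels. At the threshold $\Omega(\varepsilon^{-1/2})$ strong labels are necessary, and above it $\Omega(1/\varepsilon)$, even on noiseless data with uniformly corrupted weak labels. We give a lower bound across the whole transition and an algorithm that follows it without knowing $\eta$ or $\nu$. The algorithm is improper by necessity: proper learners need a number of labels proportional to the disagreement coefficient on both sides of the threshold.

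## 1 Introduction

The savings of active learning depend on the hypothesis class. If many hypotheses each change the current classifier on a different small region, the learner must inspect every region. Even without noise, this costs $\Omega(\min\{\mathfrak s,1/\varepsilon\})$ labels, where $\mathfrak s$ is the star number (Hanneke and Yang, 2015).

One might hope that a free weak labeler could do this inspection. Existing guarantees do not show that it can. Zhang and Chaudhuri (2015) learn where the two labelers differ, at a cost proportional to the disagreement coefficient. Chen et al. (2022) instead assume a known ratio $\kappa$ between conditional error rates. For fixed $\kappa$, their algorithm WL-AC uses

$$\tilde O\Big(\theta^*\log|\mathcal H|\,\Big(\widetilde{\mathrm{WLerr}}\,\frac{\nu^2}{\varepsilon^2}+\frac\nu\varepsilon+1\Big)\Big)$$

strong labels. Here $\theta^*$ is the disagreement coefficient and $\widetilde{\mathrm{WLerr}}\le1$ summarizes the weak labeler's quality. When $\theta^*\approx1/\varepsilon$, this is no better than passive learning. They give no lower bound for their model.

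We determine when this dependence can be avoided. For fixed $\kappa$ and $\eta>0$, and $\nu$ at least a large multiple of $\varepsilon$, the worst-case number of strong labels is as follows, up to a factor $O(\log\frac1\varepsilon)$ (Corollary 4.1).

| Weak labeler | Strong labels, necessary and sufficient |
|---|---|
| $(1+\kappa)\eta<1/2$ | $(\nu^2/\varepsilon^2)\log\lvert\mathcal H\rvert$ |
| $(1+\kappa)\eta=1/2$ | $(\nu^2/\varepsilon^2)\log\lvert\mathcal H\rvert+\varepsilon^{-1/2}$ |
| $(1+\kappa)\eta>1/2$ | $(\nu^2/\varepsilon^2+1/\varepsilon)\log\lvert\mathcal H\rvert$ |

Specifically, **(1)** we give an algorithm whose query bound contains neither $\theta^*$ nor $\mathfrak s$ (Section 4.1). **(2)** We prove a lower bound for each of its three terms, including one that holds throughout the transition and for every class (Section 4.2). **(3)** We show that no proper learner, WL-AC included, can avoid $\theta^*$ (Section 4.3). Related work is discussed in Appendix A.

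## 2 Preliminaries

Let $\mathcal H$ be a finite class of maps $\mathcal X\to\{0,1\}$. Triples $(x,y,z)$ are drawn i.i.d. from a distribution $\mathcal D$, where $y$ is the strong label and $z$ the weak label. A randomized classifier $h:\mathcal X\to[0,1]$ has error $\operatorname{err}(h)=\mathbb E|h(x)-y|$. Let $h^*$ minimize this error over $\mathcal H$.

**Weak labeling oracle.** Write $\eta_x=\mathbb P(z\ne y\mid x)$. We use Assumption 2.1 of Chen et al., applied only to the whole domain.

**Assumption 2.1.** The learner knows a number $\kappa\ge1$ such that $\eta_x\le\kappa\eta_{x'}$ for all $x,x'$.

Let $\mathcal P(\eta,\nu)$ contain the distributions that satisfy this assumption and have

$$\operatorname{err}(h^*)\le\nu,\qquad \mathbb P(\eta_x>\eta)\le\nu.$$

The second condition holds in particular when $\mathrm{WLerr}(\mathcal X):=\sup_x\eta_x\le\eta$.

**Disagreement coefficient and star number.** The coefficient $\theta^*$ is the supremum over $r>0$ of $r^{-1}$ times the mass on which hypotheses within distance $r$ of $h^*$ disagree. The star number $\mathfrak s$ is the largest $M$ for which there are points $x_1,\dots,x_M$ and hypotheses $h_0,\dots,h_M$ such that $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$.

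**Protocol and goal.** The learner sees each pair $(x,z)$ for free and decides immediately whether to query $y$. It is *valid* if, for every $\mathcal D$ satisfying Assumption 2.1, its output has error at most $\operatorname{err}(h^*)+\varepsilon$ with probability at least $1-\delta$. It is *proper* if it outputs a member of $\mathcal H$ or a convex combination of members. It *needs $q$ queries* on $\mathcal D$ if it makes at least $q$ queries with probability greater than $1/10$.

**Distance to the threshold.** Define

$$g=\tfrac12-(1+\kappa)\eta,\qquad g_-=\max\{-g,0\},\qquad \Psi=\frac{\sqrt{g^2+4\kappa\varepsilon}-g}{2\varepsilon}.$$

Then

$$\Psi\asymp\begin{cases}\kappa/g,& g\ge\sqrt{\kappa\varepsilon},\\ \sqrt{\kappa/\varepsilon},&|g|\le\sqrt{\kappa\varepsilon},\\ g_-/\varepsilon,&g\le-\sqrt{\kappa\varepsilon}.\end{cases}$$

Throughout, $\delta\le1/10$ and $\kappa\varepsilon\le1/16$. Query bounds are stated for $\nu\le1/2$ and $(1+\kappa)\eta\le2/3$, so $\eta\le1/3$ and $g_-\le1/6$. Lower bounds carry over to larger $\eta$, since $\mathcal P(\eta,\nu)$ grows with $\eta$.

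**Other notations.** The letter $C$ denotes a sufficiently large absolute constant, and sample sizes are rounded up. An *upper estimate at scale $r$* of the mean of a $[0,1]$-valued variable is $2(\hat p+r)$, where $\hat p$ is the mean of $C\ell/r$ fresh samples. Here

$$K=\lceil\log_2(96/\varepsilon)\rceil,\qquad \ell=\ln(10K/\delta),\qquad L=\ell+\ln|\mathcal H|.$$

## 3 WL-Screen: Certifying a Classifier with Weak Labels

The algorithm fits a hypothesis $f$ to weak labels. It then finds a small region outside which no hypothesis improves much on $f$, and learns separately on that region. Every step uses fresh examples. Write

$$U=\mathbb 1[z\ne f(x)],\qquad V=\mathbb 1[y\ne f(x)],\qquad S_h=\mathbb 1[h(x)\ne f(x)].$$

**Algorithm 1: WL-Screen**

*Initialization.* Let $f\in\mathcal H$ minimize the empirical error on $CL/\varepsilon$ weak labels.

For $r=2^{-3},2^{-4},\dots,2^{-K}$:

- *Phase 1: Evaluation.* Compute an upper estimate $\bar e$ of $\mathbb EV$ at scale $r$. Let $\hat u$ be the mean of $C\ell/r^2$ samples of $U$. Put $b=\kappa(\hat u+\bar e)$ and $t=\varepsilon/(16\bar e)$. Let $\tau$ be $\frac12-b+t$, clipped to $[-\frac12,\frac12]$.
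- *Phase 2: Screening.* Run Screen$(\tau,r)$. Unless $r=2^{-K}$, abort it before it exceeds $\ell/r$ queries. If it finishes, keep its output $\pi:\mathcal X\to[0,1]$ and leave the loop.

*Phase 3: Learning on the deferred region.* Let $Q\sim\mathrm{Bernoulli}(\pi(x))$. Quantities involving $Q$ require a query only when $Q=1$.

1. Compute upper estimates $\bar\mu,\bar\mu'$ at scale $\varepsilon$ of $\mu=\mathbb E\pi(x)$ and $\mu'=\mathbb E[Q\mathbb 1[z\ne y]]$.
2. For each $h$, average $\pi(x)\mathbb 1[h(x)\ne z]$ over $C\bar\mu L/\varepsilon^2$ examples.
3. For each $h$, average $Q(\mathbb 1[h(x)\ne y]-\mathbb 1[h(x)\ne z])$ over $C\bar\mu'L/\varepsilon^2$ examples. Both batches are shared by all $h$.
4. Let $\hat h$ minimize the sum of the two averages. Return $(1-\pi)f+\pi\hat h$.

Screen assigns each example an action $a$: trust ($\mathsf T$), watch ($\mathsf W$), audit ($\mathsf A$), or defer ($\mathsf D$). It draws an independent coin $B\sim\mathrm{Bernoulli}(r)$ and queries exactly when $B=1$ and $a\in\{\mathsf A,\mathsf D\}$. Write $\mathbb 1_{\mathsf{TW}}$ for $\mathbb 1[a\in\{\mathsf T,\mathsf W\}]$, and similarly for other sets of actions. Screen can then observe the following $|\mathcal H|+2$ scores:

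$$\begin{aligned}
X_h&=\tfrac18S_h\big(r\,\mathbb 1_{\mathsf{TW}}(U-\tau+r)+B\,\mathbb 1_{\mathsf A}(V-\tfrac38)\big),\qquad h\in\mathcal H,\\
X_{\mathrm{aud}}&=\tfrac r8\,\mathbb 1_{\mathsf{WA}}\big(\tfrac18\mathbb 1_{\mathsf A}-U+\tau-3r\big),\\
X_{\mathrm{def}}&=\tfrac1{24}B\,\mathbb 1_{\mathsf D}\big(\tfrac1{12}-V\big).
\end{aligned}$$

**Algorithm 2: Screen$(\tau,r)$**

Give each score $X_j$ the weight $w_j=1$. For $i=1,\dots,n$, where $n=\lceil256L/(r\varepsilon)\rceil$:

1. For each $x$, let $p_i(\cdot\mid x)$ be a distribution on actions satisfying
$$\sum_jw_j\,\mathbb E_{a\sim p_i(\cdot\mid x),\,B}[X_j+X_j^2]\le0\quad\text{for all }(U,V)\in\{0,1\}^2.\tag{1}$$
2. On the next example, draw $a\sim p_i(\cdot\mid x)$ and $B$. Observe the scores and update $w_j\leftarrow w_je^{X_j}$.

Return $\pi(x)=\bar p(\mathsf D\mid x)$, where $\bar p=\frac1n\sum_ip_i$.

Condition (1) is a linear program in four variables, and Lemma C.1 shows that it is feasible. Three ideas explain the design.

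**➊ Weak labels as certificates.** Suppose all conditional errors are at most $b$. If the weak labeler contradicts $f$ on a set at a rate below $\frac12-b$, then flipping $f$ on that set cannot help. Where $f$ is correct, this rate is typically at most $\eta$. Assumption 2.1 lets us certify $b\approx\kappa\eta$. These sets are therefore cleared for free when $\eta<\frac12-\kappa\eta$, that is, when $g>0$.

**➋ Auditing in proportion to suspicion.** If a set narrowly fails this check, flipping $f$ on it can gain little per unit mass. A low audit rate then suffices. This keeps the query bound from blowing up near the threshold.

**➌ Balancing evaluation against search.** When $f$ is nearly perfect, about $1/r$ queries determine $b$ to within $\kappa r$. They also confine better hypotheses to distance $O(r)$ from $f$. The gain that can remain hidden is about $r(\kappa r-g)$, which equals $\varepsilon$ at $r=1/\Psi$.

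## 4 Theoretical guarantees

### 4.1 Label complexity without the disagreement coefficient

**Theorem 4.1.** WL-Screen is valid and always stops within $O(L/\varepsilon^2)$ examples. On every $\mathcal D\in\mathcal P(\eta,\nu)$, with probability at least $1-\delta$, it makes $O(\mathcal T_1+\mathcal T_2+\mathcal T_3)$ queries, where

$$\mathcal T_1=\kappa\Big(\frac{\eta\nu^2}{\varepsilon^2}+\frac\nu\varepsilon+1\Big)L,\qquad \mathcal T_2=\Psi\ell,\qquad \mathcal T_3=\mathbb 1\Big[\nu g_->\frac\varepsilon{5000}\Big]\frac{g_-}\varepsilon L.$$

**Discussion.** The term $\mathcal T_1$ pays for locating the noisy region and learning on it. The term $\mathcal T_2$ pays for ruling out a hidden improvement. The term $\mathcal T_3$ pays for finding improvements that the weak labeler does conceal.

For fixed $\kappa$ and $g>0$, the total is $O((1+\nu^2/\varepsilon^2)L)$ for every class. If also $\delta\le1/|\mathcal H|$, the stream has length $O((\nu+\varepsilon)L/\varepsilon^2)$ with probability $1-\delta$. This is essentially the sample size of passive learning.

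### 4.2 Lower bounds

These bounds allow improper learners, arbitrarily long streams, and queries to past examples. They hold even if the learner knows the law of $(x,z)$.

**Theorem 4.2 (The transition).** For every class $\mathcal H$, there is a distribution with $\operatorname{err}(h^*)=0$ and $\eta_x\equiv\eta$ on which every valid learner needs $\lfloor\min\{\mathfrak s,\Psi\}/40\rfloor$ queries.

For the next bound, divide $dM$ points into $d$ blocks of size $M$. Let $\mathcal H_{d,M}$ contain the $M^d$ hypotheses that label exactly one point of each block with 1.

**Theorem 4.3 (Above the threshold).** Suppose $g_-\ge200\varepsilon$ and $\nu g_-\ge4\varepsilon$, and let $M=\lfloor g_-/(2\varepsilon)\rfloor$. Every valid learner for $\mathcal H_{d,M}$ needs $dg_-/(400\varepsilon)$ queries on some $\mathcal D\in\mathcal P(\eta,\nu)$.

**Theorem 4.4 (The leading term).** Suppose $\eta\nu\ge4\varepsilon$. For every $d$, there is a class of size $2^d$ for which every valid learner needs $d\eta\nu^2/(512\varepsilon^2)$ queries on some $\mathcal D\in\mathcal P(\eta,\nu)$ with $\eta_x\equiv\eta$.

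**Corollary 4.1.** Fix $\kappa$, $\eta>0$ and $\delta=1/10$. Let $\varepsilon$ be sufficiently small, $\nu/\varepsilon$ sufficiently large, and $\Lambda\ge\ln(1/\varepsilon)$. Consider the optimal query complexity on $\mathcal P(\eta,\nu)$, in the worst case over classes with $\ln|\mathcal H|\le\Lambda$. Up to a factor $O(\log\frac1\varepsilon)$, it equals

$$\frac{\Lambda\nu^2}{\varepsilon^2}+\begin{cases}0,&g>0,\\ \varepsilon^{-1/2},&g=0,\\ \Lambda/\varepsilon,&g<0.\end{cases}$$

**Discussion.** The instance in Theorem 4.2 has noiseless strong labels and weak labels flipped at one constant rate. Its cost comes entirely from excluding other distributions that Assumption 2.1 permits. For $\kappa=1$ the threshold is $\eta=1/4$, well short of random guessing. Only Theorem 4.3 uses the exceptional set in the definition of $\mathcal P(\eta,\nu)$, and only when $\kappa>1$.

### 4.3 Proper learners

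**Theorem 4.5.** Suppose $\eta\ge200\varepsilon$, and let $M=\lfloor\eta/(2\varepsilon)\rfloor$. Every valid proper learner for $\mathcal H_{d,M}$ needs $\theta^*/50\ge d\eta/(400\varepsilon)$ queries on some distribution with $\eta_x\equiv\eta$ and $\operatorname{err}(h^*)\le4\varepsilon/\eta$.

**Comparison with WL-AC.** Fix $\kappa$, $\delta$ and an $\eta>0$ below the threshold. On these instances, proper learners such as WL-AC need $\Omega(d/\varepsilon)$ queries, while WL-Screen uses $O(d\log\frac1\varepsilon)$. No better estimator or sampling rule can therefore remove $\theta^*$ from WL-AC while its output stays in $\mathcal H$.

This comparison is about the worst case. The bound of Chen et al. can be smaller when $\theta^*$ is small, or when the weak labeler is accurate only near the decision boundary.

## 5 Conclusions

Under a known ratio bound $\kappa$, a weak labeler removes the search cost of active learning for all finite classes exactly when $(1+\kappa)\eta<1/2$. The transition has width $\sqrt{\kappa\varepsilon}$ in $g$, and the optimal cost inside it is about $\sqrt{\kappa/\varepsilon}$.

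Some questions remain. We have not determined the best dependence on $\kappa$ in $\mathcal T_1$, or whether its last two summands are needed when $\eta\nu<4\varepsilon$. Also, Screen keeps a weight for each hypothesis, and we do not give an oracle-efficient version.

## A Appendix: Related works

Without a weak labeler, Hanneke (2025) obtains $O(d\nu^2/\varepsilon^2)+\tilde O(d\min\{\mathfrak s,1/\varepsilon\})$ queries at constant confidence for VC dimension $d$. This removes the disagreement coefficient from the leading term. In that model, an additive $\min\{\mathfrak s,1/\varepsilon\}$ is unavoidable. Balcan and Hanneke (2012) avoid it with class-conditional queries, which ask the expert to search a set for an example with a given label. Theorem 4.1 shows that, below the threshold, weak labels and ordinary queries achieve the same rate up to logarithms for finite classes, with $\log|\mathcal H|$ in place of $d$.

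Several of our tools come from earlier work. Isolating a region of mass $O(\nu)$ and learning on it separately is the strategy of Hanneke (2025). It is related to Puchkin and Zhivotovskiy (2021) and Hanneke et al. (2024). Screen uses Blackwell (1956) approachability with exponential weights, in the manner of Lee et al. (2022). Phase 3 uses the doubly robust estimator that Chen et al. adapted from Wei et al. (2020).

Hiding an improvement on one point of a star is standard (Hanneke and Yang, 2015). Theorem 4.2 additionally perturbs all other points, so that the hidden one obeys the ratio bound while the weak labels stay unchanged. Theorem 4.4 is a routine adaptation of Kääriäinen (2006) and Beygelzimer et al. (2009).

## B Appendix: Notations for analysis

Put $u=\mathbb E[U\mid x]$ and $v=\mathbb E[V\mid x]$. Since $|U-V|=\mathbb 1[z\ne y]$, we have $|u-v|\le\eta_x$. For $\mathcal D\in\mathcal P(\eta,\nu)$ and any $\omega:\mathcal X\to[0,1]$,

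$$\mathbb E[\omega(x)\eta_x]\le\eta\,\mathbb E\omega(x)+\nu,\qquad \sup_x\eta_x\le\kappa\eta.\tag{2}$$

The function $\varphi(r)=\kappa r-g-\varepsilon/r$ is increasing on $r>0$ and vanishes at $1/\Psi$. Since $\varphi(2\varepsilon)<0<\varphi(1)$, we have $1\le\Psi\le1/(2\varepsilon)$.

We use two concentration facts.

**(F1)** Suppose $|\xi|\le1$ and $\mathbb E\xi^2\le p$. By Bernstein's inequality, the mean of $C(p+\beta)\lambda/\beta^2$ copies is within $\beta$ of $\mathbb E\xi$, except with probability $2e^{-\lambda}$. Taking $\beta=(p+r)/2$ shows that an upper estimate of a mean $p$ at scale $r$ lies in $[p+r,3(p+r)]$, except with probability $2e^{-\ell}$.

**(F2)** Let $N_i$ be adapted Bernoulli variables with conditional means $q_i$. Then $\exp\sum_i(N_i-2q_i)$ is a supermartingale. Hence $\sum_iN_i\le2\sum_iq_i+\ell$, except with probability $e^{-\ell}$.

## C Appendix: Guarantees of screening

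Fix $x$, an action, and any law of $(U,V)$ with means $(u,v)$. Since $r\le1/8$ and $|\tau|\le1/2$, the parentheses containing $U$ in the scores have absolute value at most 2. Those containing $V$ have absolute value at most 1. Thus $|X_j|\le1$, and the following bounds hold. Scores vanish on actions not listed.

| Score | Action | $\mathbb E[X-X^2]\ge$ | $\mathbb E[X+X^2]\le$ |
|---|---|---|---|
| $X_h$ | $\mathsf T,\mathsf W$ | $\frac r8S_h(u-\tau)$ | $\frac r8S_h(u-\tau+2r)$ |
| $X_h$ | $\mathsf A$ | $\frac r8S_h(v-\frac12)$ | $\frac r8S_h(v-\frac14)$ |
| $X_{\mathrm{aud}}$ | $\mathsf W,\mathsf A$ | $\frac r8(\frac18\mathbb 1_{\mathsf A}-u+\tau-4r)$ | $\frac r8(\frac18\mathbb 1_{\mathsf A}-u+\tau-2r)$ |
| $X_{\mathrm{def}}$ | $\mathsf D$ | $\frac r{24}(\frac1{24}-v)$ | $\frac r{24}(\frac18-v)$ |

**Lemma C.1.** Condition (1) is feasible for every $x$ and all nonnegative weights.

*Proof.* By the minimax theorem, it suffices to respond to each law of $(U,V)$ with a mixed action for which $\mathbb E[X_j+X_j^2]\le0$ for all $j$. Put $\xi=u-\tau+2r$.

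- If $v\ge1/8$, defer.
- If $v<1/8$ and $\xi\le0$, trust.
- Otherwise, audit with probability $\lambda=\min\{1,8\xi\}$ and watch with the remaining probability.

The first two cases follow directly from the last column. In the third, the bound for $X_h$ is at most $\frac r8S_h((1-\lambda)\xi-\lambda/8)\le0$. The bound for $X_{\mathrm{aud}}$ is $\frac r8(\lambda/8-\xi)\le0$. ∎

**Lemma C.2.** Run Screen to completion, and let $a\sim\bar p(\cdot\mid x)$ on a fresh example. Except with probability $3e^{-\ell}$:

1. For all $h$, $\ \mathbb E[S_h(\mathbb 1_{\mathsf{TW}}(u-\tau)+\mathbb 1_{\mathsf A}(v-\frac12))]\le\varepsilon/8$.
2. $\mathbb P(a=\mathsf A)\le8\,\mathbb E[\mathbb 1_{\mathsf{WA}}(u-\tau+4r)]+\varepsilon$.
3. $\mathbb P(a=\mathsf D)\le24\operatorname{err}(f)+9\varepsilon$.
4. Screen makes at most $2rn\,\mathbb P(a\in\{\mathsf A,\mathsf D\})+\ell$ queries.

*Proof.* Let $X_{j,i}$ be score $j$ in round $i$, and let $\mathbb E_i$ condition on earlier rounds. Put $J=|\mathcal H|+2$, so that $\ln J+\ell\le2L$.

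For $|X|\le1$ we have $e^X\le1+X+X^2$. By (1), $\sum_jw_j$ is therefore a supermartingale starting at $J$. Markov's inequality gives $\sum_iX_{j,i}\le2L$ for all $j$, except with probability $e^{-\ell}$.

Each product $\prod_i(e^{-X_{j,i}}/\mathbb E_ie^{-X_{j,i}})$ has mean one. Except with probability $e^{-\ell}$, all $J$ products are at most $e^{2L}$. On both events,

$$\sum_i\mathbb E_i[X_{j,i}-X_{j,i}^2]\le\sum_i\big(1-\mathbb E_ie^{-X_{j,i}}\big)\le-\sum_i\ln\mathbb E_ie^{-X_{j,i}}\le4L.$$

The left side equals $n\,\mathbb E_{a\sim\bar p}[X_j-X_j^2]$, so this expectation is at most $r\varepsilon/64$. The third column of the table now gives items 1–3.

The conditional query probabilities sum to $rn\,\mathbb P(a\in\{\mathsf A,\mathsf D\})$. Item 4 follows from (F2). ∎

## D Appendix: The upper bound and its analysis

For the analysis, give each call to Screen its own examples and imagine that it runs to completion. We apply (F1) to the initialization and all estimates, Lemma C.2 to each call, and (F2) to the two queried batches of Phase 3. Estimates indexed by $h$ use $\lambda=L$ and a union bound. The total failure probability is at most $10Ke^{-\ell}=\delta$. We work on the complementary event.

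**Lemma D.1 (Validity).** Under Assumption 2.1, the output has excess error at most $\varepsilon$.

*Proof.* Consider the iteration that finishes. Averaging the assumption over $x'$ gives

$$\eta_x\le\kappa\,\mathbb P(z\ne y)\le\kappa(\mathbb EU+\mathbb EV)\le b,$$

because $\hat u\ge\mathbb EU-r$ and $\bar e\ge\mathbb EV+r$. Also $\tau\le\frac12-\min\{b,1\}+t$. Hence

$$v-\tfrac12\le u+\min\{b,1\}-\tfrac12\le u-\tau+t.$$

Since $f\in\mathcal H$, we have $\mathbb ES_{h^*}\le2\operatorname{err}(f)\le2\bar e$. Item 1 of Lemma C.2 gives

$$\mathbb E\big[(1-\pi)(V-\mathbb 1[h^*(x)\ne y])\big]=2\,\mathbb E\big[\mathbb 1_{\mathsf{TWA}}S_{h^*}(v-\tfrac12)\big]\le\frac\varepsilon4+4t\bar e=\frac\varepsilon2.$$

In Phase 3, the two averaged variables have second moments at most $\mu$ and $\mu'$. Their expectations sum to $R(h)=\mathbb E[\pi(x)\mathbb 1[h(x)\ne y]]$. By (F1), each average is accurate to $\varepsilon/8$ for all $h$. Thus $R(\hat h)-R(h^*)\le\varepsilon/2$. Adding the two bounds proves the claim. ∎

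For the rest of this appendix, let $\mathcal D\in\mathcal P(\eta,\nu)$ and $\alpha=26\nu+\varepsilon/32$.

**Lemma D.2 (Initialization).** $\operatorname{err}(f)+\nu\le\alpha$.

*Proof.* For $h\in\mathcal H$, let $\rho=\mathbb P(h\ne h^*)$ and $\xi=\mathbb 1[h(x)\ne z]-\mathbb 1[h^*(x)\ne z]$. Then $\mathbb E\xi^2=\rho$. By (2),

$$\mathbb E\xi=\rho-2\,\mathbb P(h\ne h^*,\,z\ne h^*)\ge\rho-2(2\nu+\eta\rho)\ge\rho/3-4\nu.$$

By (F1), the empirical mean of $\xi$ is at least $\mathbb E\xi-(\rho+\varepsilon/32)/6$ for all $h$. For $h=f$ it is nonpositive, so $\rho\le24\nu+\varepsilon/32$. Finally, $\operatorname{err}(f)\le\rho+\nu$. ∎

**Lemma D.3 (Cost of screening).** If $r\le1/(96\Psi)$, a complete run of Screen makes at most

$$N^*:=C\big(\kappa(1+\nu/\varepsilon)L+\mathcal T_3\big)$$

queries.

*Proof.* Put $\zeta=(\eta-\tau+4r)_+$. Apply Lemma C.2 together with $u\le v+\eta_x$, (2) and Lemma D.2. This gives

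$$\mathbb P(a=\mathsf A)\le8\alpha+8\zeta+\varepsilon,\qquad \mathbb P(a=\mathsf D)\le24\alpha+9\varepsilon.$$

By item 4, the number of queries is $O((\alpha+\zeta)L/\varepsilon)$. It remains to bound $\zeta$.

If $\tau=1/2$, then $\zeta=0$, since $\eta\le1/3$ and $r\le1/96$. Otherwise $\tau\ge\frac12-b+t$. We have $\hat u\le\eta+\alpha+r$ and $\bar e\le3(\alpha+r)$, so

$$\eta-\tau+4r\le8\kappa(\alpha+r)-g-\frac{\varepsilon}{48(\alpha+r)}\le\varphi(96\max\{\alpha,r\}).$$

Since $\varphi(96r)\le0$,

$$\zeta\le\varphi(96\alpha)_+\le96\kappa\alpha+g_-\mathbb 1[96\alpha g_->\varepsilon].$$

As $g_-\le1/6$, the condition $96\alpha g_->\varepsilon$ implies $2496\,\nu g_->\varepsilon/2$. It therefore implies $\nu g_->\varepsilon/5000$. ∎

**Proof of Theorem 4.1.** Validity is Lemma D.1.

Let $r$ be the last scale used. If $r<1/8$, the call at scale $2r$ was aborted. By Lemma D.3, either $2r>1/(96\Psi)$ or $\ell/(2r)<N^*$. In every case,

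$$\ell/r\le192\Psi\ell+2N^*.\tag{3}$$

The evaluations and the budgeted calls cost $O(\ell/r)$ queries in total. An unbudgeted last call has $r\le\varepsilon/96\le1/(96\Psi)$, so it costs at most $N^*$.

In Phase 3, $\mu\le24\alpha+9\varepsilon=O(\nu+\varepsilon)$, and $\mu'\le\kappa\eta\mu$ by (2). By (F2), this phase makes

$$O\big(\mu(\mu'+\varepsilon)L/\varepsilon^2+\ell\big)=O(\mathcal T_1)$$

queries. Together with (3), this proves the query bound.

The stream has length $O(L/(r\varepsilon)+(\bar\mu+\bar\mu')L/\varepsilon^2)$. This is always $O(L/\varepsilon^2)$, because $r\ge\varepsilon/192$. If $\delta\le1/|\mathcal H|$, then $L\le2\ell$. For fixed $\kappa$ and $g>0$, (3) then gives $1/r=O(1+\nu/\varepsilon)$, which yields the shorter length stated in Section 4.1. ∎

## E Appendix: The lower bounds and their analysis

We use two families of conditional laws for $(y,z)$.

| Law | $(0,1)$ | $(1,1)$ | $(1,0)$ | $(0,0)$ | $\eta_x$ | $\mathbb P(y=1)$ |
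|---|---|---|---|---|---|---|
| Background$(\rho)$ | $\eta$ | $0$ | $\rho$ | $1-\eta-\rho$ | $\eta+\rho$ | $\rho$ |
| Needle$(b)$ | $0$ | $\eta$ | $b$ | $1-\eta-b$ | $b$ | $\eta+b$ |

Under all of them $z\sim\mathrm{Bernoulli}(\eta)$, so weak labels cannot distinguish them.

### E.1 Proof of Theorem 4.2

Let $M=\min\{\mathfrak s,\lfloor\Psi/2\rfloor\}$ and $q=\lfloor M/20\rfloor$. This $q$ is at least the claimed bound, and we may assume $M\ge20$. Take the uniform distribution on a star $x_1,\dots,x_M$. Rename the labels at each point so that $h_0=0$ on the star.

Under $\mathcal D_0$, every point has law Background$(0)$. This is the distribution in the theorem. Put

$$\rho=1/M,\qquad b=\min\{\kappa(\eta+\rho),1-\eta\}.$$

Under $\mathcal D_i$, the point $x_i$ has law Needle$(b)$ and all other points have law Background$(\rho)$. Since $\eta+\rho\le b\le\kappa(\eta+\rho)$, Assumption 2.1 holds.

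We have $\rho\ge2/\Psi\ge4\varepsilon$, and $\kappa\rho-g\ge\kappa/\Psi-g=\varepsilon\Psi$. Under $\mathcal D_i$, predicting 1 instead of 0 at $x_i$ therefore gains

$$\rho\,(2(\eta+b)-1)=\min\{2\rho(\kappa\rho-g),\rho\}\ge4\varepsilon.$$

Thus $h_i$ is the Bayes classifier. Any output $h$ with $h(x_i)\le1/2$ has excess error at least $2\varepsilon$.

Couple all the instances by using the same pairs $(x,z)$ and the same internal randomness. Let $E$ be the event that the run under $\mathcal D_0$ makes fewer than $q$ queries and outputs an $h$ with error at most $\varepsilon$. Fix such a run and choose $i$ uniformly. Three things can prevent it from being a failing run under $\mathcal D_i$:

- The run queries $x_i$. This has probability at most $1/20$.
- The output has $h(x_i)>1/2$. This has probability at most $2\varepsilon\le1/8$.
- A queried background label equals 1. This has probability at most $q\rho/(1-\eta)\le3/40$.

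These probabilities sum to at most $1/4$. Validity on the $\mathcal D_i$ gives $\frac34\mathbb P(E)\le\delta$. By validity on $\mathcal D_0$, the probability of making fewer than $q$ queries is at most $\delta+\frac43\delta<\frac14$. ∎

### E.2 Proofs of Theorems 4.3 and 4.5

Take the uniform distribution on the $dM$ points. In each block, choose one point independently and uniformly and give it law Needle$(b)$. Give all other points law Background$(0)$. An output *guesses* the point of each block at which it is largest, with ties broken in a fixed order.

**Lemma E.1.** Let $M\ge100$. Suppose the excess error is a sum of nonnegative contributions from the blocks, and each wrong guess contributes at least $4\varepsilon/d$. Then every valid learner needs $dM/100$ queries for some choice of needles.

*Proof.* Stop the learner before it exceeds $dM/100$ queries. With each query, also reveal whether the point is a needle. Count the final guesses as $d$ further probes, giving at most $dM/50$ probes in all.

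At most $d/25$ blocks receive more than $M/2$ probes. Given the past, an undiscovered needle is uniform on the unprobed points of its block. Each of a block's first $M/2$ probes therefore discovers it with probability at most $2/M$.

The expected number of discovered needles is thus at most $2d/25$. By Markov's inequality, at least $3d/4$ guesses are correct with probability at most $8/75$. Excess error at most $\varepsilon$ requires this many correct guesses. Averaged over the needles, the original learner therefore exceeds the budget with probability at least $9/10-8/75$. ∎

*Proof of Theorem 4.3.* Take $b=\kappa\eta$, so Assumption 2.1 holds. The needles have total mass $1/M\le4\varepsilon/g_-\le\nu$. At each needle, $\mathbb P(y=1)=\frac12+g_-$. The indicator of the needles is therefore the Bayes classifier, and the distribution lies in $\mathcal P(\eta,\nu)$.

Suppose the output $h$ guesses $x'$ when the needle is $x\ne x'$. Since $h(x')\ge h(x)$, the block contributes at least

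$$\frac{h(x')+2g_-(1-h(x))}{dM}\ge\frac{2g_-}{dM}\ge\frac{4\varepsilon}d.$$

Apply Lemma E.1 and $M\ge g_-/(4\varepsilon)$. ∎

*Proof of Theorem 4.5.* Take $b=\eta$, so that $\eta_x\equiv\eta$. The best hypothesis selects the needles and has error at most $1/M\le4\varepsilon/\eta$.

A proper output $h$ sums to one on each block. A block with needle $x$ therefore contributes exactly $4\eta(1-h(x))/(dM)$. A wrong guess forces $h(x)\le1/2$, so it contributes at least $4\varepsilon/d$. Lemma E.1 gives $dM/100$ queries.

The hypotheses nearest to $h^*$ are at distance $2/(dM)$, and together they disagree with it on every point. Hence $\theta^*=dM/2$. ∎

### E.3 Proof of Theorem 4.4

Give mass $2\nu/d$ to each of $x_1,\dots,x_d$. Put the remaining mass on a point $x_0$ with law Background$(0)$. Let $\mathcal H$ contain all labelings with $h(x_0)=0$.

Set $\gamma=2\varepsilon/\nu\le\eta/2$, and fix $\sigma\in\{\pm1\}^d$. At $x_i$, the weak label is a fair coin. The strong label differs from it with probability $\eta+\sigma_i\gamma$ if $z=0$, and with probability $\eta-\sigma_i\gamma$ if $z=1$.

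Then $\eta_x\equiv\eta$ and $\mathbb P(y=1\mid x_i)=\frac12+\sigma_i\gamma$. The Bayes classifier $h_\sigma$ has error below $\nu$. Any $h$ has excess error at least $8\varepsilon\Delta$, where

$$\Delta=\frac1d\sum_{i=1}^d|h(x_i)-h_\sigma(x_i)|.$$

Stop the learner before it exceeds $q=\eta d/(128\gamma^2)$ queries, which is the claimed bound. Flipping $\sigma_i$ affects only the answers to queries at $x_i$. Each such answer has relative entropy at most $(2\gamma)^2/(\eta/4)=16\gamma^2/\eta$.

Now use the chain rule and the inequalities of Pinsker and Jensen. Averaged over $i$ and $\sigma$, the total variation distance between the two transcripts is at most $\sqrt{8\gamma^2q/(\eta d)}=1/4$. Hence $\mathbb E\Delta\ge\frac12(1-\frac14)=\frac38$.

Suppose the original learner stayed within $q$ queries with probability at least $9/10$ for every $\sigma$. Validity would then give $\mathbb E\Delta\le\frac18+\frac15<\frac38$, a contradiction. ∎

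### E.4 Proof of Corollary 4.1

The upper bound is Theorem 4.1. For the lower bound, apply Theorem 4.4 with $d=\lfloor\Lambda\rfloor$. When $g=0$, also apply Theorem 4.2 to a star on $\lceil\Psi\rceil$ points, which has at most $1/\varepsilon$ hypotheses. When $g<0$, also apply Theorem 4.3 with $d=\lfloor\Lambda/\ln(1/\varepsilon)\rfloor$. The larger of two bounds is at least half their sum. ∎

**Remark E.1 (Conditionally independent labels).** For learners with any fixed bound $n$ on the stream length, the constructions can also make $y$ and $z$ independent given $x$, on an enlarged domain.

The laws of $(y,z)$ with a given disagreement probability form a polytope. Each vertex has at most one atom with $y=z$ and at most one with $y\ne z$. At a vertex, one of the two labels is therefore constant, so the labels are independent.

Split each point into $N$ copies that $\mathcal H$ does not distinguish. Give each copy an independent random vertex whose mean is the original law. This preserves $\eta_x$. A copy repeats in the stream with probability at most $n^2/N$, and otherwise the labels have their original law. By Chebyshev's inequality over the unseen copies, the errors of the output and of each hypothesis change by $o(1)$ in probability as $N\to\infty$. The concluding inequalities in E.1–E.3 have slack, so the lower bounds persist for large $N$.
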